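# What Identity Verification Buys in Funding with Expert Advice: $\sqrt T$ versus $T^{2/3}$ Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—A funding oracle selects one of $n$ experts for each of $T$ projects, follows her advice, and learns only how that decision turned out. Experts want to be selected. Li et al. verify identities so that nobody holds several seats, and we ask what this requirement is worth in social welfare. Call a protocol $s$-truthful if an owner of at most $s$ identities, which may differ in quality, can never raise her chance of selection in any round by worsening their advice, all other advice being fixed. For $s=1$ we give a protocol with regret $O(\sqrt{nT\log(nT)}\,\log n)$, which is optimal up to logarithms. The best earlier bound we know for exactly truthful, forward-looking experts under this feedback is $\tilde O(n^{1/3}T^{2/3})$. One extra identity rules out the square-root rate: for $s=2$ and $3\le n\le T$, every protocol has regret $\Omega(n^{2/5}T^{3/5})$. For unrestricted ownership and $2\lceil\ln T\rceil\le n\le T$, the optimal regret is $\tilde\Theta(n^{1/3}T^{2/3})$. The exponents of $T$ in these two lower bounds persist when all advice is public and all projects share one concave value function.**

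***Index Terms*—Public goods, expert advice, Sybil attack, incentive compatibility, bandit feedback, regret.**

## I. Introduction

Blockchain communities pay for public goods out of shared pools. Quadratic Funding [2] distributes a pool according to donations, which exposes it to Sybil attacks [3]. Li et al. [1] propose an oracle in which a reputation lottery selects an expert, her recommended amount is paid, and reputations are revised in hindsight. Since experts could also multiply their identities, that oracle verifies them at registration.

Verification is a large concession for a permissionless system. The analysis in [1] does not say what it achieves, because it bounds forecasting losses and does not model the experts' incentives. Two problems remain.

1) **Verified identities.** Each expert holds one seat and wants influence over future projects. Can honest advice be optimal for her while the protocol learns as fast as it could with obedient experts?

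2) **Unverified identities.** One party may secretly own several seats. What does it cost to make honest advice optimal in every seat, whoever owns it?

We answer both when only the adopted advice is evaluated, owners may weight future rounds arbitrarily, and other parties' advice does not react to the protocol's history. Table I gives the results. Regret is measured in social welfare, and tildes hide logarithmic factors.

**TABLE I. Optimal regret of $s$-truthful protocols, for $n\le T$**

| Identities per owner | Regret |
|---|---|
| $s=1$ | $\tilde\Theta(\sqrt{nT})$ |
| $s=2$, with $n\ge3$ | $\Omega(n^{2/5}T^{3/5})$ |
| fixed $s\ge2$, with $n>s$ | $\Omega(T^{(2s-1)/(3s-1)})$ |
| unrestricted, with $n\ge2\lceil\ln T\rceil$ | $\tilde\Theta(n^{1/3}T^{2/3})$ |

Both answers concern the same effect. An efficient learner tests weak experts less often, so one expert's performance changes how accurately the others are measured. We show that this indirect effect can be kept smaller than the direct effect on her own score, which makes a single seat truthful. With several seats, an identity that has long been discredited can still affect the contest among the others. We show that removing this influence forces a slower rate of learning.

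Section II reviews related work. Section III gives the model and two protocols. Section IV proves the bounds, and Section V discusses their limits.

## II. Background and Related Work

### A. Learning from the Adopted Advice

Observing only the selected expert's outcome is the adversarial bandit problem, whose minimax regret is $\Theta(\sqrt{nT})$ [4], [5]. Our first protocol uses the implicit normalization of Audibert and Bubeck [5]. It also replaces an indicator by a continuous weight so that coupled runs stay close, a device in the spirit of smoothed perturbation analysis [6].

### B. Incentive-Compatible Learning

Freeman et al. [7] study experts who maximize their probability of selection in the next round, and obtain bandit regret $\tilde O(n^{1/3}T^{2/3})$. The exponent $2/3$ is tight for their algorithm [8], but Zimmert and Marinov [9] reach a square-root rate for such myopic experts.

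For forward-looking experts, Witkowski et al. [10] use lotteries to obtain exact truthfulness, and Frongillo et al. [11] obtain approximate truthfulness with full feedback. The closest work is by Komiyama, Mehta and Mortazavi [12]. They require honest reports to maximize the probability of selection in every future round, and obtain bandit regret $\tilde O(n^{1/3}T^{2/3})$. Theorem 2 improves this to $\tilde O(\sqrt{nT})$.

### C. False Names and the Price of Truthfulness

False-name manipulation is well studied in auctions [13]. Shin, Lee and Ok [14] study replicated bandit arms whose owners are known to the algorithm. Here ownership is hidden.

A gap between $\sqrt T$ and $T^{2/3}$ also occurs in deterministic truthful pay-per-click auctions [15], [16], where randomization closes it for stochastic clicks [17]. Our lower bound involves no payments and holds for all randomized protocols.

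## III. Model

### A. Protocol Outline

There are $n\ge2$ identities and $T\ge3$ rounds. In round $t$, identity $i$ recommends an amount $c_{t,i}$ for a project with value function $V^t$. We normalize net welfare to $[0,1]$ and define the loss

$$l_{t,i}=1-\big(V^t(c_{t,i})-c_{t,i}\big).$$

The table $l\in[0,1]^{T\times n}$ is fixed in advance and unknown. The protocol selects an identity $I_t$ and funds its recommendation. Its only feedback is an evaluation bit that equals $1$ with probability $l_{t,I_t}$.

Let $P_t(C;l)=\Pr[I_t\in C]$. The regret is

$$\mathrm{Reg}(l)=\mathbb E\sum_{t=1}^T l_{t,I_t}-\min_i\sum_{t=1}^T l_{t,i}.\tag{1}$$

This is the welfare lost against the best expert. A protocol has regret at most $R$ if (1) is at most $R$ for every table.

### B. Owners and Truthfulness

An owner controls a set $C$ of identities, each with its own menu of possible recommendations. Her utility is $\sum_t\alpha_t\mathbf 1[I_t\in C]$, with arbitrary weights $\alpha_t\ge0$. For instance, she may care only about one large project.

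**Definition 1.** A protocol is *$s$-truthful* if

$$P_t(C;l')\le P_t(C;l)\tag{2}$$

for every round $t$, every $C$ with $|C|\le s$, and all tables $l'\ge l$ that differ only in the losses of identities in $C$.

Identity verification corresponds to $s=1$, and its absence to $s=n$. The next lemma relates the definition to beliefs.

**Lemma 1.** *If the loss vectors of different rounds are independent, with mean table $\bar l$, then $\mathbb E\,P_t(C;l)=P_t(C;\bar l)$.*

*Proof.* In both experiments, given the past and the selection in round $u$, the evaluation bit has mean $\bar l_{u,I_u}$. The histories therefore have the same law. □

Suppose an owner's beliefs are independent across rounds. Under (2), among all plans fixed in advance, she does best by having each identity submit the item of its menu with the highest expected welfare.

Binary evaluations lose no generality. A protocol that observes the loss itself can generate the bit. Conversely, it sees only a bit on tables with entries in $\{0,1\}$, and averaging over such tables preserves (2) and the regret bound. Our lower bounds thus apply to it too.

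### C. Protocol for Verified Identities

Set

$$\Lambda=\ln(100n^2T^3),\qquad \gamma=\sqrt{n\Lambda/T},\qquad \eta=\frac{\gamma}{72n\Lambda},$$

and assume $\gamma\le1/2$. Define

$$g(y)=\begin{cases}e^{-2y},&y\le0,\\(1+y)^{-2},&y\ge0,\end{cases}\qquad K(u,r)=\frac{2\max\{r-u,0\}}{r^2}.$$

The function $g$ is decreasing and continuously differentiable, with $|g'|\le2g$.

The protocol keeps a vector $x$ of penalty scores. Let $y_j=\eta x_j-\lambda$, where $\lambda=\lambda(x)$ is the unique solution of $\sum_jg(y_j)=n$. Define

$$p_j=\frac{g(y_j)}n,\qquad w_j=(1-\gamma)p_j+\frac\gamma n,\qquad r_j=\min\{1,nw_j\}.\tag{3}$$

**Algorithm 1: Protocol for Verified Identities**

Start with $x=0$. In each round:

1. Compute (3). Draw $J$ uniformly from $[n]$ and $U$ uniformly from $[0,1]$.
2. If $U<r_J$, select $J$, observe its evaluation $Z$, and add $nZK(U,r_J)$ to $x_J$.
3. Otherwise select $j$ with probability proportional to $w_j-r_j/n$, and leave $x$ unchanged.

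Identity $j$ is selected with total probability $w_j$. The weight $K(U,r_J)$ vanishes at the boundary between Steps 2 and 3, so the update is continuous in $x$.

### D. Protocol for Unverified Identities

The second protocol is the standard separation of exploration from exploitation; see [12], [15]. Let $\gamma_0=\min\{1/2,(n\ln n/T)^{1/3}\}$ and $\eta_0=\gamma_0^2/n$.

**Algorithm 2: Protocol for Unverified Identities**

Start with $x=0$. In each round:

1. With probability $\gamma_0$, select a uniform $J$, observe $Z$, and add $nZ/\gamma_0$ to $x_J$.
2. Otherwise select $j$ with probability proportional to $e^{-\eta_0x_j}$, and leave $x$ unchanged.

## IV. Theoretical Analysis

Throughout, $c$ denotes a positive absolute constant whose value may change.

### A. Analysis for the verified setting

The lower bound in this setting is classical and needs no incentive constraint.

**Theorem 1** ([4])**.** *Every protocol has regret at least $c\min\{\sqrt{nT},T\}$ on some table.*

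For the upper bound we use Freedman's inequality.

**Lemma 2** ([18])**.** *Let $M$ be a martingale starting at zero, with increments of absolute value at most $b$ and total conditional variance at most $v$. Then*

$$\Pr\Big[\max_t|M_t|>a\Big]\le2\exp\Big(-\frac{a^2}{2(v+ab/3)}\Big).$$

The main step is that a penalty always hurts its recipient, although it changes all later testing.

**Lemma 3.** *Fix the losses, an identity $i$, and $h>0$. Continue Algorithm 1 after round $t$ from the two states $x$ and $x+he_i$, both in $[0,2nt/\gamma]^n$. In every later round, $i$ is selected with strictly smaller probability in the second run.*

*Proof.* Write $\operatorname{osc}(d)=\max_jd_j-\min_jd_j$.

*Step 1: sensitivity of the weights.* The function $\lambda$ is nondecreasing in each coordinate. Adding $b$ to all scores adds $\eta b$ to $\lambda$ and leaves $p$ unchanged. Hence

$$|y_j(x+d)-y_j(x)|\le\eta\operatorname{osc}(d),\qquad |p_j(x+d)-p_j(x)|\le2\eta\operatorname{osc}(d).\tag{4}$$

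The second bound holds because $|g'|/n\le2g/n\le2$ between the two arguments.

Put $a_j=|g'(y_j)|/n$ and $A=\sum_ja_j$. Implicit differentiation gives

$$\frac{\partial p_i}{\partial x_j}=\frac{\eta a_ia_j}{A}>0\quad(j\ne i),\qquad \frac{\partial p_i}{\partial x_i}=-\frac{\eta a_i(A-a_i)}{A}\le-\frac\eta2\min_ja_j.$$

Since $r_j\ge\gamma$, an update is at most $2n/\gamma$. Both runs thus stay in the box $[0,2nT/\gamma]^n$. Since $\min_jy_j\le0$, in this box we have $y_j\le T/(36\Lambda)\le T-1$, and so $a_j\ge2/(nT^3)$. Therefore, throughout the box,

$$\frac{\partial p_i}{\partial x_i}\le-\frac{\eta}{nT^3}.\tag{5}$$

*Step 2: sensitivity of the updates.* For $0<r\le1$,

$$\int_0^1K(u,r)\,du=1,\qquad |\partial_rK(u,r)|\le\frac2{r^2}\mathbf 1[u<r]\quad\text{almost everywhere}.$$

By (3), $r_j=r(y_j)$, where $r(y)=1$ for $y\le0$ and $r(y)=\gamma+(1-\gamma)(1+y)^{-2}$ for $y>0$. As $\gamma\le1/2$, we have $|r'(y)|\le3r(y)^{3/2}$ almost everywhere.

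The $y$-derivative of $K(\cdot,r(y))$ therefore has $L^2[0,1]$ norm at most $6$ and supremum norm at most $6/\sqrt\gamma$. Integrating in $y$ gives

$$\begin{aligned}\|K(\cdot,r(y))-K(\cdot,r(y'))\|_2&\le6|y-y'|,\\ \|K(\cdot,r(y))-K(\cdot,r(y'))\|_\infty&\le6|y-y'|/\sqrt\gamma.\end{aligned}\tag{6}$$

*Step 3: coupling.* Drive both runs with the same $J$, $U$ and potential evaluation $Z$ of identity $J$. Let $d$ be the second state minus the first. Initially $d=he_i$.

In either run, the conditional mean of the round-$u$ increment of coordinate $j$ is $l_{u,j}$, whatever the state. So each $d_j$ is a martingale. By (4) and (6), its increment has conditional variance at most

$$36n\eta^2\operatorname{osc}(d)^2=\frac{\operatorname{osc}(d)^2}{144T\Lambda},$$

and absolute value at most

$$\frac{6n\eta}{\sqrt\gamma}\operatorname{osc}(d)\le\frac{\operatorname{osc}(d)}{12\Lambda}.$$

Divide time into stages. A stage that starts with $\operatorname{osc}(d)=o$ ends when some coordinate has moved by more than $o/4$ from its value at the start of the stage. If $o=0$, it never ends.

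Before the stage ends, $\operatorname{osc}(d)\le3o/2$. Only one coordinate moves per round, so $\operatorname{osc}(d)\le2o$ when it ends. Apply Lemma 2 to each stopped coordinate, with $a=o/4$, $v=o^2/(64\Lambda)$ and $b=o/(8\Lambda)$. Given the past, a stage ends within the horizon with probability at most

$$\pi=2ne^{-\Lambda}=\frac1{50nT^3}.$$

*Step 4: comparison.* Fix a later round, and let $z$ and $z+d$ be the two states at its start.

If the first stage has not ended, then $d_i-d_j\ge h/2$ for all $j\ne i$. Translation invariance, the signs of the derivatives, and (5) give

$$p_i(z+d)\le p_i\big(z+\tfrac h2e_i\big)\le p_i(z)-\frac{\eta h}{2nT^3}.$$

The probability that exactly $q\ge1$ stages have ended is at most $\pi^q$, and then $\operatorname{osc}(d)\le\frac32\,2^qh$. By (4),

$$\mathbb E[p_i(z+d)-p_i(z)]\le-\frac{(1-\pi)\eta h}{2nT^3}+3\eta h\sum_{q\ge1}(2\pi)^q\le\eta h\Big(12\pi-\frac{1-\pi}{2nT^3}\Big)<0.$$

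Since $w_i=(1-\gamma)p_i+\gamma/n$, the lemma follows. □

**Theorem 2.** *If $T\ge4n\Lambda$, Algorithm 1 is $1$-truthful and has regret $O(\sqrt{nT\log(nT)}\,\log n)$. Moreover, $P_u(\{i\};l)$ is strictly decreasing in $l_{t,i}$ whenever $t<u$.*

*Proof.* Condition on the history before round $t$ and on $J$ and $U$. The entry $l_{t,i}$ affects the state only if $J=i$ and $U<r_i$, which has positive probability. In that case it is the probability of moving to $x+he_i$ instead of staying at $x$, where $h=nK(U,r_i)>0$. Lemma 3 gives strict monotonicity. Changing one entry at a time gives (2).

For the regret, let $G(y)=\int_y^\infty g$ and define the potential

$$\Phi(x)=\max_{\lambda}\Big\{\lambda-\frac1n\sum_jG(\eta x_j-\lambda)\Big\}.$$

The maximizer is $\lambda(x)$, and $\Phi(0)=-1$. Since $G>0$ and $g(y_i)\le n$, for every $i$ we have

$$\Phi(x)\le\lambda(x)\le\eta x_i+\tfrac12\ln n.\tag{7}$$

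Let $\hat l\ge0$ be a round's increment of $x$. From $|g'|\le2g$ we get $G(y)-G(y+v)\ge g(y)(v-v^2)$ for $v\ge0$. Evaluating the new potential at the old $\lambda$ gives

$$\Phi(x+\hat l)-\Phi(x)\ge\eta\sum_jp_j\hat l_j-\eta^2\sum_jp_j\hat l_j^{\,2}.\tag{8}$$

Given the past, $\mathbb E\hat l_j=l_{t,j}$ and $\mathbb E\hat l_j^{\,2}\le4n/(3r_j)$. Also $r_j\ge\min\{1,np_j/2\}$, so $\sum_jp_j/r_j\le3$. The last sum in (8) thus has expectation at most $4n$.

Sum (8) over the rounds and use (7). Selecting from $w$ instead of $p$ costs at most $\gamma$ per round, so

$$\mathrm{Reg}(l)\le\frac{1+\frac12\ln n}{\eta}+4\eta nT+\gamma T.$$

Substituting $1/\eta=72\sqrt{nT\Lambda}$ completes the proof. □

If $T<4n\Lambda$, the regret bound is trivial and holds for uniform selection.

**Corollary 1.** *For $n\le T$, the optimal regret of $1$-truthful protocols is $\tilde\Theta(\sqrt{nT})$.*

**Remark on adaptive experts.** Lemma 3 holds from every reachable state. By backward induction, an expert with beliefs independent across rounds also gains nothing by adapting her advice to the history. If advice is a forecast scored by a bounded strictly proper loss, as in [12], her true belief is the unique best report for every later round.

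### B. Analysis for the unverified setting

The lower bound uses *candidates*, one of which is slightly better than the rest, and *helpers*. The helpers lead one after another, for shrinking periods, and keep the protocol from testing the candidates. Then they all become useless. If the protocol learns quickly, the owner of the helpers and the best candidate would have done better by silencing the helpers from the start.

**Theorem 3.** *Let $k\ge1$, $m\ge2$, $n\ge m+k$ and $s\ge m+k-1$. If an $s$-truthful protocol has regret at most $R$, where $R\ge1$, then*

$$R\ge cT\min\Big\{\frac1{k^2},\Big(\frac{m}{k^2T}\Big)^{\frac{k+1}{3k+2}}\Big\}.\tag{9}$$

*Proof.* Put $\rho=R/T$. We may assume $\rho\le10^{-9}/k^2$, since otherwise (9) holds. Regret is at most $R$ on every prefix, because all later losses can be set to $1$. Define

$$\Delta=80\rho,\qquad\theta=\tfrac12\rho^{1/(k+1)},\qquad\delta=\frac{\theta}{80k},\qquad D_j=\Big\lceil\frac{T\theta^j}4+80kR\Big\rceil\quad(0\le j\le k).$$

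Since $D_j\le T\theta^j/4+82kR$ and $\theta\le1/2$,

$$\sum_{j=0}^kD_j\le T,\qquad D_{j-1}\le D_j/\theta.\tag{10}$$

Set $t_0=0$. For $j=0,\dots,k$, draw $t_{j+1}-t_j$ independently and uniformly from $\{1,\dots,D_j\}$. *Phase $j$* is $(t_{j-1},t_j]$, for $1\le j\le k$, and the *target round* is $\tau=t_{k+1}$. Given $t_0,\dots,t_j$, each value of $\tau$ has probability at most $1/D_j$. Below, $\mathbb E$ averages over these times.

Fix a set $\mathcal A$ of $m$ candidates, numbered $1,\dots,m$, and a disjoint set $\mathcal H=\{h_1,\dots,h_k\}$ of helpers. For $a\in\{0,\dots,m\}$ and $S\subseteq\mathcal H$, define the table $l^{a,S}$ as follows.

- Every candidate has loss $1/2$, except that candidate $a$, if $a\ne0$, has loss $1/2-\Delta$.
- A helper $h_j\in S$ has the loss of candidate $1$ before phase $j$, loss $1/2-\delta$ during phase $j$, and loss $1$ afterwards.
- Every other identity always has loss $1$.

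*Step 1: without helpers, the best candidate is selected.* For $a\ne0$, the table $l^{a,\emptyset}$ does not depend on the random times. Every selection other than $a$ costs at least $\Delta$. Thus

$$\mathbb E\,P_\tau(\{a\};l^{a,\emptyset})\ge1-\frac{R}{\Delta D_0}\ge\frac{19}{20}.\tag{11}$$

*Step 2: with helpers, the candidates are rarely tested.* Fix the times and consider $l^{0,\{h_j,\dots,h_k\}}$. Helper $h_j$ has a smallest loss before phase $j$. During that phase it beats everyone else by at least $\delta$. The regret bound on the prefix ending at $t_j$ shows that others are selected at most $R/\delta$ times in phase $j$, in expectation.

Passing to $l^{0,\mathcal H}$ lowers only the losses of $h_1,\dots,h_{j-1}$. Apply (2) to $\{h_1,\dots,h_j\}$. Under $l^{0,\mathcal H}$, identities outside this set are therefore selected at most $R/\delta$ times in phase $j$, in expectation. The losses inside this set do not depend on $a$ during that phase.

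Let $N_a$ be the expected number of rounds before $\tau$, under $l^{0,\mathcal H}$, in which the selected entry differs between $l^{0,\mathcal H}$ and $l^{a,\mathcal H}$. Each entry differs for at most one $a$. Using $T\theta^k\le R/\theta$, we obtain

$$\sum_{a=1}^mN_a\le\frac{kR}\delta+D_k\le N:=250k^2T\rho^{k/(k+1)}.\tag{12}$$

*Step 3: the helpers are rarely selected at the target.* The table $l^{0,\{h_j\}}$ depends only on $t_{j-1}$ and $t_j$. Compare the protocol with a candidate on this table. It gains at most $\delta D_{j-1}$ in phase $j$ and gains nothing elsewhere. After $t_j$, it loses $1/2$ whenever it selects outside $\mathcal A$. By (10),

$$\mathbb E\big[1-P_\tau(\mathcal A;l^{0,\{h_j\}})\big]\le\frac{2(R+\delta D_{j-1})}{D_j}\le\frac1{20k}.$$

Apply (2) to $(\mathcal A\cup\mathcal H)\setminus\{h_j\}$, which has $m+k-1$ members. Under $l^{0,\mathcal H}$, this set is selected at $\tau$ with probability at least $P_\tau(\mathcal A;l^{0,\{h_j\}})$. Hence $\mathbb E\,P_\tau(\{h_j\};l^{0,\mathcal H})\le1/(20k)$. Summing over $j$,

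$$\mathbb E\,P_\tau(\mathcal H;l^{0,\mathcal H})\le\frac1{20}.\tag{13}$$

*Step 4: silencing the helpers must not pay.* Apply (2) to $\mathcal H\cup\{a\}$, and then change measure:

$$P_\tau(\{a\};l^{a,\emptyset})\le P_\tau(\mathcal H\cup\{a\};l^{a,\mathcal H})\le P_\tau(\mathcal H\cup\{a\};l^{0,\mathcal H})+\sqrt{2\Delta^2N_a}.$$

The second inequality uses Pinsker's inequality, the chain rule, and $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12-\Delta))\le4\Delta^2$.

Average over $a\in\mathcal A$ and the times. By (11)–(13) and Jensen's inequality,

$$\frac{19}{20}\le\frac1{20}+\frac1m+\sqrt{\frac{2\Delta^2N}m}.\tag{14}$$

Since $m\ge2$, this gives $\Delta^2N\ge0.08m$. Substituting $\Delta$ and $N$ yields $\rho^{(3k+2)/(k+1)}\ge cm/(k^2T)$, which implies (9). □

**Corollary 2.** *(a) For $3\le n\le T$, every $2$-truthful protocol has worst-case regret $\Omega(n^{2/5}T^{3/5})$. This remains true if (2) is allowed to fail by an additive $1/5$.*

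*(b) For fixed $s\ge2$ and $n>s$, every $s$-truthful protocol has worst-case regret $\Omega(T^{(2s-1)/(3s-1)})$.*

*Proof.* The first round alone forces worst-case regret at least $1/2$, so the condition $R\ge1$ affects only constants.

For (a), take $k=1$ and $m=n-1$. Steps 2 and 3 then compare a table with itself, so truthfulness is used only in Step 4, for a pair. Adding $1/5$ to the right side of (14) changes only the constant.

For (b), take $m=2$ and $k=s-1$. □

The matching upper bound comes from testing independently of reputation.

**Theorem 4.** *Algorithm 2 is $n$-truthful and has regret at most $\frac52(n\ln n)^{1/3}T^{2/3}$.*

*Proof.* Let $l'\ge l$ differ only on $C$. Use the same test rounds and tested identities in both runs, and couple the evaluations monotonically. Under $l'$, scores in $C$ are no smaller and all other scores are unchanged. This proves (2).

The increments $\hat l$ are unbiased, with $\mathbb E\hat l_j^{\,2}\le n/\gamma_0$. Apply $e^{-v}\le1-v+v^2/2$, valid for $v\ge0$, to the potential $\ln\sum_je^{-\eta_0x_j}$. This gives

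$$\mathrm{Reg}(l)\le\gamma_0T+\frac{\ln n}{\eta_0}+\frac{\eta_0nT}{2\gamma_0}.$$

If $\gamma_0<1/2$, the right side equals $\frac52\gamma_0T$. Otherwise the claimed bound exceeds $T$. □

**Corollary 3.** *For $2\lceil\ln T\rceil\le n\le T$, the optimal regret of $n$-truthful protocols lies between*

$$\frac{c\,n^{1/3}T^{2/3}}{\ln^2T}\qquad\text{and}\qquad\tfrac52(n\ln n)^{1/3}T^{2/3}.$$

*Proof.* In Theorem 3 take $k=\lceil\ln T\rceil$ and $m=n-k\ge n/2$. The exponent in (9) is $\frac13+\frac1{9k+6}$, and $(k^2T)^{-1/(9k+6)}\ge c$. The upper bound is Theorem 4. □

The lower bound also survives the concavity assumed in [1].

**Corollary 4.** *Theorem 3 holds with $m=2$ even if the protocol sees all recommended amounts before selecting an identity, and its guarantees are required only when all projects share one unknown smooth, concave, increasing $V$ with $V(0)=0$.*

*Proof.* Let the two candidates recommend the amounts $1$ and $3$. A helper in $S$ recommends $1$ before its phase, $2$ during it, and $0$ afterwards. Everyone else recommends $0$. Under hypothesis $a$, let the net welfare $V(f)-f$ at $f=0,1,2,3$ be

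$$0,\qquad\tfrac12+\Delta\mathbf 1[a=1],\qquad\tfrac12+\delta,\qquad\tfrac12+\Delta\mathbf 1[a=2].$$

The assumption on $\rho$ gives $\delta\ge\sqrt\rho/(160k)\ge\Delta$. So the three chord slopes are strictly decreasing and exceed $-1$. The values therefore extend to a function $V$ of the required kind on $[0,3]$.

This realizes every table in the proof, and a prefix is padded by having everyone recommend $0$. The recommendations do not depend on $a$, so seeing them adds nothing to the divergence in Step 4. □

## V. Conclusion

Identity verification changes the rate at which a truthful funding oracle can learn. With one seat per owner, exact incentives for forward-looking experts cost only logarithmic factors. With unrestricted hidden ownership and at least logarithmically many seats, the optimal exponent of $T$ rises from $1/2$ to $2/3$. The only manipulation needed to force this is that some identities always recommend zero funding.

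The results have the following limits.

- The lower bounds use owners who may care about a single round and whose identities differ in quality. They do not cover owners who value only their total number of selections, or whose identities are exact clones.
- Truthfulness concerns the use of registered seats. Algorithm 2 does not remove the benefit of acquiring more of them.
- The protocols do not use the second-round forecasts collected in [1].

For fixed $s\ge2$, it remains open whether the exponent $(2s-1)/(3s-1)$ can be attained.
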